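# Coresets for Dependency Networks without Trace Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A small weighted sample of the data suffices to train a Gaussian dependency network, however large the data set is. This theorem of Molina, Munteanu and Kersting rests on a concentration inequality for random matrices. How much of that machinery does it need? We give a complete one-page proof that uses none of it. A query that depends on the sample through a low-degree polynomial hardly changes when one row is forced into the sample, so its loss is estimated almost without bias. Applying this to the iterates of the power method proves the theorem. For the original sampling scheme, an expected $O(\rho\log(2\rho/\delta)/\varepsilon^2)$ rows of a rank-$\rho$ matrix form an $\varepsilon$-coreset with probability at least $1-\delta$. We also prove the companion lower bound for Poisson regression by direct counting.

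## 1 Introduction

Importance sampling is a standard way to fit models to more data than one can afford to process. For quadratic losses, the importance of a data point is measured by its leverage score. These scores have been used for regression (Drineas et al., 2006), low-rank approximation (Drineas et al., 2008) and graph sparsification (Spielman and Srivastava, 2011). Molina et al. (2017) brought them to graphical models. Their main theorem says that sampling $O(\rho\log(\rho/\varepsilon)/\varepsilon^2)$ rows by leverage scores gives, with constant probability, an $\varepsilon$-coreset for Gaussian dependency networks.

All the difficulty lies in showing that the sample is a subspace embedding. Molina et al. obtain this from a bound of Rudelson and Vershynin (2007) and Drineas et al. (2008), which goes back to Rudelson (1999) and rests on the noncommutative Khintchine inequality. The usual alternative is a matrix Chernoff or Bernstein bound. These are derived from the Golden–Thompson inequality (Ahlswede and Winter, 2002; Oliveira, 2010) or from Lieb's concavity theorem (Tropp, 2012, 2026). The most elementary routes we know are those of Mackey et al. (2014) and Tropp (2016). Each still needs an independent copy of the sample and a trace inequality for two noncommuting matrices.

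We show that orthogonality of monomials and the inequalities of Cauchy–Schwarz and Markov are enough. The argument treats both sides of the approximation at once and invokes no concentration theorem. Our contribution is the proof. The resulting sample size also follows, with a better constant, from the matrix Chernoff bound.

The closest work in technique is Heidary's (2026) analysis of sparse oblivious embeddings, which builds on the Fock space formalism of Accardi and Bożejko (1998). It bounds the moments of a random matrix through its action on the low-degree part of a function space, and we use the same principle. There, the action is split into parts that raise, preserve or lower the degree, and each part is estimated. For row sampling, we replace this decomposition by a single conditioning identity. The identity is the size-bias formula for a Bernoulli variable, used as in stability proofs of generalization (Bousquet and Elisseeff, 2002). Its error term is controlled by the textbook fact that degree bounds total influence (O'Donnell, 2014), which we reprove. We are not aware of an earlier proof of the sampling bound along these lines.

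Section 2 recalls the model, and Section 3 proves the main theorem. Section 4 treats the Poisson lower bound. Section 5 compares the argument with earlier ones.

## 2 Dependency Networks

A *dependency network* (DN) on $d$ variables consists of a directed graph on $[d]=\{1,\dots,d\}$ and a conditional distribution for each variable given its parents (Heckerman et al., 2000). The graph may have cycles but no loops. Training maximizes the pseudo-likelihood, which is the product of these conditionals over all variables and observations.

Let the rows of $X\in\mathbb R^{n\times d}$ be the observations. Write $X^{(j)}$ for the $j$th column and $X^{\setminus j}$ for the matrix of the other columns. In a *Gaussian* DN (GDN), each conditional is a linear regression with Gaussian noise of a common fixed variance. Training then means minimizing the *GDN loss*

$$
f_G(X,\gamma)=\sum_{j=1}^d\big\|X^{\setminus j}\gamma^{(j)}-X^{(j)}\big\|^2,
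\qquad \gamma=(\gamma^{(1)},\dots,\gamma^{(d)})\in\mathbb R^{d(d-1)}.
$$

A missing edge forces an entry of $\gamma$ to vanish, so a guarantee for all $\gamma$ covers every graph. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

## 3 Coresets for Gaussian Dependency Networks

We encode a weighted subset of the rows by a diagonal matrix $S$. The subset consists of the nonzero rows of $SX$.

**Definition 1 ($\varepsilon$-coreset).** We call $SX$ an $\varepsilon$-coreset of $X$ for the GDN loss if every $\gamma$ satisfies

$$
|f_G(SX,\gamma)-f_G(X,\gamma)|\le\varepsilon f_G(X,\gamma).
$$

**Definition 2 ($\varepsilon$-subspace embedding).** We call $S$ an $\varepsilon$-subspace embedding for $X$ if every $v$ in the column space of $X$ satisfies

$$
\big|\,\|Sv\|^2-\|v\|^2\,\big|\le\varepsilon\|v\|^2 .
$$

We use the construction of Molina et al. unchanged. Zero rows contribute nothing, so assume that $X$ has none, and let $\rho\ge1$ be its rank. Let the columns of $U\in\mathbb R^{n\times\rho}$ be an orthonormal basis of the column space, and let $u_1^T,\dots,u_n^T$ be the rows of $U$. Given a size parameter $k$, set

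$$
q_i=\min\{1,\;k\|u_i\|^2/\rho\}.
$$

Draw independent weights $w_i$, equal to $1/q_i$ with probability $q_i$ and to $0$ otherwise. Put $S=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$. Since $\sum_i\|u_i\|^2=\rho$, the expected number of sampled rows is at most $k$.

For intuition, observe that $\mathbb E w_i=1$ gives $\mathbb E\|SUz\|^2=\|Uz\|^2$ for any fixed $z$. The trouble is that the worst $z$ depends on the sample. But the power method comes close to the worst error in logarithmically many steps, and its iterates are polynomials of logarithmic degree in the weights. It is therefore enough to show that the identity nearly survives when $z$ is such a polynomial.

**Lemma 3.** *Let $\varepsilon,\delta\in(0,1)$, $p=\lceil\log_4(\rho/\delta)\rceil$ and $k\ge25\rho p/\varepsilon^2$. With probability at least $1-\delta$, the matrix $S$ is an $\varepsilon$-subspace embedding for $X$.*

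**Proof.** Put $\xi_i=w_i-1$ and $M=\sum_i\xi_iu_iu_i^T$. Every $z\in\mathbb R^\rho$ satisfies $\|Uz\|=\|z\|$ and $\|SUz\|^2-\|Uz\|^2=z^TMz$. So it suffices to prove $\Pr[\|M\|>\varepsilon]\le\delta$.

For random vectors, write $\langle h,g\rangle=\mathbb E[h^Tg]$ and $\|g\|_{L^2}^2=\langle g,g\rangle$. If $g$ is a function of the weights, let $g^{+i}$ be its value when row $i$ is forced into the sample, that is, when $w_i$ is replaced by $1/q_i$. If $g$ takes values in $\mathbb R^\rho$, define the random vector $\Delta g\in\mathbb R^n$ by

$$
(\Delta g)_i=u_i^T(g^{+i}-g).
$$

*Step 1: low-degree vectors are stable.* Let $g$ be a polynomial of degree at most $p$ in the weights, with coefficients in $\mathbb R^\rho$. Only the weights indexed by $J=\{i:q_i<1\}$ are random. Each of them takes two values, so $\xi_i^2$ is an affine function of $\xi_i$. We may therefore write

$$
g=\sum_{A\subseteq J,\;|A|\le p}c_A\xi_A,
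\qquad \xi_A=\prod_{i\in A}\xi_i,\quad c_A\in\mathbb R^\rho .
$$

The monomials $\xi_A$ are orthogonal, because the $\xi_i$ are independent with mean zero. For $i\notin J$ we have $g^{+i}=g$. For $i\in J$,

$$
g^{+i}-g=(1/q_i-w_i)\sum_{A\ni i}c_A\xi_{A\setminus\{i\}} .
$$

The first factor is independent of the sum and has second moment $(1-q_i)/q_i^2=\mathbb E[\xi_i^2]/q_i$. Hence $\|g^{+i}-g\|_{L^2}^2=q_i^{-1}\sum_{A\ni i}\|c_A\xi_A\|_{L^2}^2$. Since $\|u_i\|^2/q_i=\rho/k$ for $i\in J$, Cauchy–Schwarz gives

$$
\|\Delta g\|_{L^2}^2
\le\sum_{i\in J}\|u_i\|^2\,\|g^{+i}-g\|_{L^2}^2
=\frac{\rho}{k}\sum_A|A|\,\|c_A\xi_A\|_{L^2}^2
\le\frac{\varepsilon^2}{25}\,\|g\|_{L^2}^2. \tag{1}
$$

*Step 2: stable vectors see little bias.* Conditioning on $w_i$ shows that $\mathbb E[w_i\varphi]=\mathbb E[\varphi^{+i}]$ for every real function $\varphi$ of the weights. Let $g$ and $h$ have degree at most $p$. Take $\varphi=(u_i^Th)(u_i^Tg)$ and sum over $i$ to get

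$$
\langle h,Mg\rangle=\langle Uh+\Delta h,\;Ug+\Delta g\rangle-\langle Uh,Ug\rangle .
$$

Expanding the right-hand side leaves three terms. Since $U$ preserves norms, Cauchy–Schwarz and (1) yield

$$
\langle h,Mg\rangle
\le\Big(\frac\varepsilon5+\frac\varepsilon5+\frac{\varepsilon^2}{25}\Big)\|h\|_{L^2}\|g\|_{L^2}
\le\frac\varepsilon2\,\|h\|_{L^2}\|g\|_{L^2}. \tag{2}
$$

*Step 3: the power method.* Multiplication by $M$ raises the degree by at most one. If $g$ has degree less than $p$, we may thus take $h=Mg$ in (2), which gives $\|Mg\|_{L^2}\le(\varepsilon/2)\|g\|_{L^2}$. Applying this $p$ times, starting from a standard basis vector $e_j$, gives $\|M^pe_j\|_{L^2}\le(\varepsilon/2)^p$. As $M$ is symmetric, $\|M\|^p=\|M^p\|$, and this is at most the Frobenius norm of $M^p$. By Markov's inequality,

$$
\Pr[\|M\|>\varepsilon]
\le\varepsilon^{-2p}\sum_{j=1}^{\rho}\mathbb E\|M^pe_j\|^2
\le\rho\,4^{-p}\le\delta. \qquad\blacksquare
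$$

The logarithm enters only in the last line, to pay for the $\rho$ starting vectors. It is unavoidable for this sampling scheme, as the coupon collector example of Molina et al. shows. The passage from embeddings to coresets is also theirs, and we include it to complete the proof.

**Theorem 4.** *Whenever $S$ is an $\varepsilon$-subspace embedding for $X$, the matrix $SX$ is an $\varepsilon$-coreset of $X$ for the GDN loss. In particular, let $\varepsilon,\delta\in(0,1)$ and*

$$
k\ge25\rho\,\lceil\log_4(\rho/\delta)\rceil/\varepsilon^2 .
$$

*Then leverage score sampling selects at most $k$ rows in expectation, and it produces an $\varepsilon$-coreset with probability at least $1-\delta$.*

**Proof.** For any $\gamma$, each residual $r_j=X^{\setminus j}\gamma^{(j)}-X^{(j)}$ lies in the column space of $X$. The corresponding residual for $SX$ is $Sr_j$. Therefore

$$
|f_G(SX,\gamma)-f_G(X,\gamma)|
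\le\sum_j\big|\,\|Sr_j\|^2-\|r_j\|^2\,\big|
\le\varepsilon\sum_j\|r_j\|^2=\varepsilon f_G(X,\gamma).
$$

The second assertion follows from Lemma 3 and $\sum_iq_i\le k$. $\blacksquare$

To recover the original statement, take $\delta=1/4$. By Markov's inequality, the sample has more than $4k$ rows with probability at most $1/4$. So with probability at least $1/2$ we obtain an $\varepsilon$-coreset of $O(\rho\log(2\rho)/\varepsilon^2)$ rows. This is within the original bound $O(\rho\log(\rho/\varepsilon)/\varepsilon^2)$, where the logarithm is understood, as usual, to be at least a constant. The original guarantee for training follows as well.

**Corollary 5.** *Let $\varepsilon\le1/2$, let $SX$ be an $\varepsilon$-coreset, and let $\tilde\gamma$ minimize $f_G(SX,\cdot)$. Then $f_G(X,\tilde\gamma)\le(1+4\varepsilon)\min_\gamma f_G(X,\gamma)$.*

**Proof.** Every $\gamma$ satisfies

$$
(1-\varepsilon)f_G(X,\tilde\gamma)\le f_G(SX,\tilde\gamma)\le f_G(SX,\gamma)\le(1+\varepsilon)f_G(X,\gamma),
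$$

and $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ for $\varepsilon\le1/2$. $\blacksquare$

## 4 The Negative Result for Poisson Models

What about count data? For a data set $D$ of pairs $(x_i,y_i)$, the Poisson regression loss is

$$
\ell(\gamma\mid D)=\sum_i\big(e^{x_i\gamma}-y_i\,x_i\gamma+\ln(y_i!)\big).
$$

Molina et al. show that approximating it within a factor below $e^{n/4}/(2n^2)$ takes $\Omega(n)$ bits, and hence $\Omega(n/\log n)$ sampled points. They cut one vertex off a regular polygon and appeal to the communication complexity of indexing. Related bounds for other losses are due to Munteanu et al. (2018), Tolochinsky et al. (2022), and Lie and Munteanu (2024). We keep the idea of cutting off one point, but use integer points on a parabola and simply count.

**Theorem 6.** *Let $\eta\ge1$ be any finite factor, possibly depending on $n$. Suppose that, for every data set $D$ of $n$ points in dimension three, a data structure $\Sigma_D$ satisfies*

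$$
\eta^{-1}\ell(\gamma\mid D)\le\Sigma_D(\gamma)\le\eta\,\ell(\gamma\mid D)\qquad\text{for all }\gamma\in\mathbb R^3
$$

*with probability at least $2/3$. Then it uses $\Omega(n\log n)$ bits in the worst case. Moreover, there are data sets for which any nonnegatively weighted subset satisfying these inequalities contains all $n$ points.*

**Proof.** For an $n$-element set $B\subseteq[n^2]$, let $D_B$ consist of the points $x_i=(1,i,i^2)$, $i\in B$, with counts $y_i=1$. For $j\in[n^2]$ and $t>0$, the query $\gamma=t(1-j^2,\,2j,\,-1)^T$ gives $x_i\gamma=t(1-(i-j)^2)$. This equals $t$ if $i=j$ and lies in $[-tn^4,0]$ otherwise. All summands of the loss are positive, so

$$
\ell(\gamma\mid D_B)\ge e^t-t\quad\text{if }j\in B,
\qquad
\ell(\gamma\mid D_B)\le n(1+tn^4)\quad\text{if }j\notin B .
$$

For large $t$, the ratio of these bounds exceeds $\eta^2$. Hence no table of answers is valid for two different sets $B$.

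By averaging, some fixed choice of the random bits succeeds on at least two thirds of the $\binom{n^2}{n}\ge n^n$ sets. These sets need distinct memory states, which proves the first claim.

Finally, a subset of $D_B$ that has total weight $W$ and omits $x_j$ reports at most $W(1+tn^4)$. For large $t$ this is less than $(e^t-t)/\eta$, which proves the second claim. $\blacksquare$

## 5 Why No Trace Inequality Is Needed

The earlier elementary proofs ask how a power or an exponential of $M$ reacts when one summand is changed. The answer involves two matrices that do not commute, and a trace inequality is needed to separate them. Mackey et al. (2014) build an exchangeable pair, prove a mean value trace inequality, bound a conditional variance and, for their tail bounds, integrate a differential inequality. Tropp (2016) symmetrizes, derives a matrix Khintchine inequality from a GM–AM trace inequality, and then bounds the random sum of squares that results.

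Step 1 asks a similar question about the vector $M^te_j$, but answers it knowing only that this vector has degree at most $t$. The matrix product is never expanded, so no factors have to be reordered.

Two familiar extensions can be read off the proof. First, the sampling probabilities enter only through the bound $\|u_i\|^2/q_i\le\rho/k$ for $q_i<1$, so overestimates of the leverage scores work too. Second, $\sum_j\|M^pe_j\|^2$ is a polynomial of degree at most $2p$ in the weights, so Lemma 3 remains true when they are only $2p$-wise independent.

## 6 Conclusions

We asked how much random matrix theory is needed to obtain coresets for Gaussian DNs. It suffices to extend the unbiasedness of importance sampling, approximately, from fixed queries to low-degree ones, and then to run the power method. This proves the theorem of Molina et al. for their sampling scheme, with explicit constants and any prescribed failure probability. Their Poisson lower bound follows from a direct count. It would be interesting to know whether low-degree queries can also stand in for worst-case queries when the loss is not quadratic.
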